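# Pivotal Auto-Encoders Lose Nothing on Cones: The Exact Price of an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse auto-encoder is pivotal if one set of parameters serves every noise level. We ask how much accuracy this invariance must cost. For every scale-invariant signal model in $\mathbb R^n$ and every linear transform, we prove that it costs nothing to first order. Any denoiser with worst-case risk $M$ under unit Gaussian noise can be converted, without retraining, into a scale-equivariant encoder with risk at most $((1+\epsilon)M+C_\epsilon\log n)\sigma^2$ at every noise level $\sigma$. This holds even when $\sigma$ cannot be estimated consistently, and the logarithmic term cannot be removed. For general signal models, we determine the exact worst-case price of an unknown noise level in terms of the noise-aware risk curve: it is the value of a scalar game. In particular, there is no first-order loss whenever noise-aware denoising reduces the noise energy by at least the golden ratio, and this threshold is sharp.

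**Index Terms.** Sparse auto-encoders, transform model, blind denoising, pivotal estimation, minimax risk.

## I. Introduction

A sparse auto-encoder maps a signal to a code with few active entries and then reconstructs the signal from that code. In the transform model, the code of $x\in\mathbb R^n$ is $z^*=Wx$ for a matrix $W\in\mathbb R^{d\times n}$. The encoder must recover it from

$$y=x+\sigma\xi,\qquad \xi\sim\mathcal N(0,I).$$

The classical encoder thresholds $Wy$ with a bias proportional to $\sigma$, so it is tied to the noise level at which it was trained.

Goldenstein, Sulam and Romano [1] addressed this problem with the encoder

$$\hat z=\arg\min_z\ \|z-Wy\|_2+\lambda\|z\|_1,$$

which they unrolled into a layer called the self-normalizing ReLU (NeLU). They showed that $\lambda$ can be chosen independently of $\sigma$, and found that a network trained at one noise level then transfers better to others. They left multilayer models as an open direction.

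Behind their work is a question that no particular penalty can settle. Given a class $K$ of clean signals, can an encoder that never sees $\sigma$ be as accurate as the best encoder that is told $\sigma$? Estimating $\sigma$ and plugging it in does not answer this question. A rich class contains signals that imitate noise, and then $\sigma$ has no consistent estimator.

**Our contribution.** Call $K$ a *cone* if $\alpha K=K$ for all $\alpha>0$. Convexity is not required, so sparse, cosparse, multilayer sparse and low-rank models are all cones. Our main result (Theorem 3) is that **pivotality is free to first order on every cone and for every transform**. Normalize $W$ to have spectral norm one. From any denoiser whose worst-case code error at $\sigma=1$ is $M$, we build an encoder $F$ with $F(\alpha y)=\alpha F(y)$ and

$$\mathbb E\|F(y)-Wx\|_2^2\le\big((1+\epsilon)M+C_\epsilon\log n\big)\sigma^2\qquad\text{for all }x\in K,\ \sigma>0.$$

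Thus the pivotal and noise-aware minimax risks have ratio tending to one whenever they grow faster than $\log n$. This condition is sharp, since the two can be of order $\log n$ and $1$, respectively (Theorem 5).

The result is a case of a theorem for arbitrary classes. To each noise-aware risk curve we attach the value $\Gamma$ of a scalar game. One encoder attains $\Gamma$ times the curve at all noise levels, to first order (Theorem 2). No smaller factor works for all classes obeying that curve (Theorem 4). Solving the game gives $\Gamma=1$ for cones. It also gives $\Gamma=1$ whenever the noise-aware risk is at most $(\sqrt5-1)/2$ times the noise energy, which is a gain of $2.09$ dB.

## II. Related work

### A. Pivotal estimation of sparse signals

The square root lasso of Belloni, Chernozhukov and Wang [2] attains the rate of the lasso without knowing $\sigma$. It has been extended to other norms [3], and [1] carries it to the transform model. Baraud, Giraud and Huet [4] treat selection among subspaces with unknown variance. Verzelen [5] shows that adapting to both the variance and the sparsity can be impossible. Here the class is known and only the noise level is not.

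**General classes.** Neykov [6] gives an estimator that does not use $\sigma$ and is minimax up to an absolute constant on every bounded convex set. In this work, we allow arbitrary sets and transforms, and we identify the leading constant.

### B. Risk estimation without the noise level

The closest idea to ours is UNSURE, by Tachella, Davies and Jacques [7]. For a fixed prior and noise level, they show that the best denoiser with zero expected divergence has error $\sigma^2\,\mathrm{MMSE}/(\sigma^2-\mathrm{MMSE})$, and they relate it linearly to the MMSE denoiser. Our risk profile is the minimax counterpart of this quantity. Its monotonicity is a minimax form of Stam's inequality [8].

Several other tools are borrowed. Our score is a randomized relative of generalized cross-validation [9]. Probing a denoiser with added noise comes from Monte Carlo SURE [10] and the coupled bootstrap [11]. We also use selection by pairwise tests [12] and a blowing-up argument in the spirit of [13].

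### C. Blind denoising networks

Mohan et al. [14] found that bias-free networks, which are scale-equivariant, generalize across noise levels. Equivariance can also be imposed on learned proximal operators [15] and on arbitrary backbones [16]. Gnanasambandam and Chan [17] pose the problem of minimizing the gap between one blind denoiser and a family of noise-aware ones. We determine the worst-case size of this gap when risk is measured uniformly over a class.

For a known prior of low intrinsic dimension, Kadkhodaie et al. [18] justify blind denoising by showing that the noise level can be inferred. Shen [19] proves that their rate for estimating it is essentially optimal, and notes that ambiguity in the noise level need not imply a loss in denoising. Our results include the regime in which this ambiguity does not vanish.

## III. Theory

Write $t=\sigma^2$, so that $y=x+\sqrt t\,\xi$ with $x\in K\subset\mathbb R^n$ and $n\ge2$. The level $t$ is known only to lie in $\mathcal I$. Either $\mathcal I=[t_0,\infty)$ with $t_0>0$, or $\mathcal I=(0,\infty)$ and $t_0=0$.

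The largest singular value of $W$ is one. We write $|\cdot|$ for the Euclidean norm and set

$$\langle u,v\rangle=(Wu)^{\mathsf T}Wv,\qquad \|v\|=|Wv|,\qquad m=\operatorname{tr}(W^{\mathsf T}W)\le n.$$

Then $\|\hat x-x\|^2$ is the error of the code $W\hat x$, and $\mathbb E\|y-x\|^2=mt$. Ordinary denoising is the case $W=I$. The noise-aware minimax risk is

$$R_K(t)=\inf_D\sup_{x\in K}\mathbb E\|D(x+\sqrt t\,\xi)-x\|^2\le mt,$$

with the infimum over measurable maps. We may use randomized estimators, since averaging the code over the randomization cannot increase the risk. The letter $C$ denotes absolute constants.

### A. Risk profiles

A *profile* is a nondecreasing function $P:\mathcal I\to[0,\infty]$. It determines

$$\rho(t)=\frac{P(t)}{t+P(t)},\qquad r(t)=t\rho(t),$$

with $\rho=1$ when $P=\infty$. Thus $r(t)$ is the error of the Wiener filter for a signal of power $P(t)$. The function $r$ is nondecreasing, because $1/r=1/t+1/P$.

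**Lemma 1.** Define $P_K$ by $R_K(t)=mtP_K(t)/(t+P_K(t))$. Then $P_K$ is a profile.

*Proof.* Let $t=s+h$ with $h>0$, let $P_K(t)<p<\infty$, and put $a=t/(t+p)$. Some $D$ has risk at most $mt(1-a)$ at level $t$.

Given $y$ at level $s$, draw $Z\sim\mathcal N(0,I)$ and set $U=y+\sqrt hZ$ and $g=U-D(U)$. With $b=\mathbb E\langle g,U-x\rangle/t$, the risk bound reads $\mathbb E\|g\|^2-2tb\le-mta$. Conditioning on $U$ gives $\mathbb E\langle g,y-x\rangle=sb$ and $\mathbb E\langle g,\sqrt hZ\rangle=hb$.

For $\kappa=s/(t-ah)$, the estimator $y-\kappa(g-a\sqrt hZ)$ therefore has risk

$$ms+\kappa^2\big(\mathbb E\|g\|^2-2tb+a^2hm\big)\le ms-\frac{ms^2a}{t-ah}=\frac{msp}{s+p}.$$

Hence $P_K(s)\le p$. ∎

**Assumption 1.** $P$ is a profile, and for every $s\in\mathcal I$ we have a measurable map $D_s$ with

$$\sup_{x\in K}\mathbb E\|D_s(x+\sqrt s\,\xi)-x\|^2\le m\,r(s)+s.$$

By Lemma 1, every class satisfies this assumption with $mr=R_K$.

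### B. The price of a profile

**Definition 1.** A level $t\in\mathcal I$ is *feasible* for an energy $E\in\mathcal I$ if $t\le E\le t+P(t)$. The *price* $\Gamma=\Gamma(P)$ is the least $\Gamma\ge1$ such that every $E\in\mathcal I$ admits a number $c=c(E)\in[0,1]$ with

$$\ell(c;t,E):=c^2t+(1-c)^2(E-t)\le\Gamma\,r(t)\quad\text{for all feasible }t. \tag{1}$$

To interpret this, take $x\sim\mathcal N(0,(E-t)I)$. The law of $y$ then does not depend on $t$, and $m\ell$ is the risk of the estimator $cy$. One player chooses the shrinkage $c$, and the other splits the energy between signal and noise. The least $\Gamma$ is attained by compactness of $[0,1]$, and it is finite by the next theorem.

Let $\rho_\star=(\sqrt5-1)/2$, and define

$$\Psi(q)=1\quad(0\le q\le\rho_\star),\qquad \Psi(q)=\frac{1+q}{q\,(1+\sqrt{1-q})^2}\quad(\rho_\star\le q\le1).$$

**Theorem 1.**

1. If $\rho$ is constant, then $\Gamma=1$, with $c(E)\equiv\rho$.
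2. For every profile, $\Gamma\le\Psi(\sup_{\mathcal I}\rho)\le2$.
3. If $t_0>0$ and $P\equiv p\in(0,\infty)$, then $\Gamma=\Psi(p/(t_0+p))$. This exceeds one exactly when $p/(t_0+p)>\rho_\star$.

*Proof.* For Item 1, a feasible $t$ has $(1-\rho)^2(E-t)\le\rho(1-\rho)t$. Hence $\ell(\rho;t,E)\le\rho t$.

Next, on $[\rho_\star,1]$ put $w=\sqrt{1-q}\in[0,\rho_\star]$. Then $\Psi=(2-w^2)/((1-w)(1+w)^3)$. Its logarithmic derivative in $w$ has the sign of $(2-w)(w^2+w-1)$. So $\Psi$ increases strictly in $q$, from $1$ to $2$.

Fix $E$, and rescale so that $E=1$. Let $1-q$ be the infimum of the feasible levels. Monotonicity gives $P(t)\ge q$ for every feasible $t$, and therefore $\sup\rho\ge q$. If $q=0$, take $c=0$. Otherwise, for feasible $t$,

$$\frac{\ell(c;t,1)}{r(t)}\le H(t):=\big((1-c)^2+(2c-1)t\big)\Big(\frac1t+\frac1q\Big).$$

If $q=1$, the choice $c=1$ gives $H\le2$. If $q<1$, then $H$ is convex on $[1-q,1]$, with endpoint values

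$$H(1-q)=1+\frac{(c-q)^2}{q(1-q)},\qquad H(1)=\frac{c^2(1+q)}q.$$

For $q\le\rho_\star$, take $c=q$. The values are then $1$ and $q+q^2\le1$. For $q>\rho_\star$, the two values agree at $c=1/(1+\sqrt{1-q})<q$, where both equal $\Psi(q)$. This proves Item 2.

In the setting of Item 3, take $E=t_0+p$. Then $\ell/r=H$ and both endpoints are feasible. For $q>\rho_\star$, the chosen $c$ is optimal, since decreasing it raises $H(1-q)$ and increasing it raises $H(1)$. ∎

We will use the following consequence twice. Let $\epsilon$ be small, and suppose that some $s\le3\epsilon^2E$ is feasible for $E$. Then (1) gives $(1-c)^2(E-s)\le2s$, so $c\ge1-3\epsilon$. Since $c^2t\le\ell(c;t,E)$, it follows that

$$t\le(1+C\epsilon)\,\Gamma r(t)\quad\text{for every }t\text{ feasible for }E. \tag{2}$$

In this situation, returning $y$ itself is good enough.

### C. A self-normalizing estimator

We first suppose that $t$ lies in a known window $[t_-,t_+]\subset\mathcal I$ with $t_+/t_-\le4n^3$. Let $\epsilon$ be below a small absolute constant, and set

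$$\delta=\epsilon^4,\qquad N=\lceil n^{C_1/\delta}\rceil,\qquad \lambda=\sqrt{C_2\delta^{-1}\log n},\qquad \eta=\frac{\lambda}{\sqrt{\delta m}}.$$

The large absolute constants $C_1,C_2$ are fixed in Appendix A. We assume

$$m\ge10^4C_2\,\epsilon^{-20}\log n, \tag{3}$$

so that $\eta\le\epsilon^6/100$ and $n$ is large.

**Probes.** Let $\mathcal G$ consist of the points $t_-(1+\delta)^j$, $j\ge0$, that do not exceed $2t_+$. For each $s\in\mathcal G$ and each multiple $h$ of $s/n$ in $[\delta s/2,s]$, we make $N$ probes. Probe $i$ has parameters $(s_i,h_i)$, draws an independent $Z_i\sim\mathcal N(0,I)$, and computes

$$U_i=y+\sqrt{h_i}Z_i,\qquad a_i=D_{s_i}(U_i),\qquad u_i=\frac{U_i-a_i}{\|U_i-a_i\|},$$

$$S_i=\frac{\operatorname{ReLU}(\langle u_i,Z_i\rangle-\lambda)}{\sqrt{h_i}},\qquad E_i=\frac m{S_i^2}. \tag{4}$$

We set $u_i=0$ if its denominator vanishes, and $E_i=\infty$ if $S_i=0$. As in NeLU, the residual is normalized and the bias $\lambda$ does not depend on the noise. A large score will certify, whatever $t$ is, that $u_i$ is correlated with the true noise.

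Let $E=\min_iE_i$, and let $u$ be the direction $u_i$ of a minimizing probe. Ties are always broken by index. If $E<\infty$, let $E'$ be the largest number $t_-(1+\delta)^j$, $j\ge0$, not exceeding $\max\{(1-\delta)E,t_-\}$.

**Output.** The estimate $\tilde x$ is given by the first rule that applies.

- **Rule 1.** Return $y$ if $\epsilon^2E>t_+$, or if some $s\in\mathcal G$ satisfies $s\le2\epsilon^2E$ and $s+P(s)\ge E'$.

- **Rule 2.** If $P((1+4\epsilon)E')\le\epsilon^3E'$, compare the probes in $\mathcal T=\{i:\epsilon E\le h_i\le E\}$. Put
$$\hat t=\min_{i\in\mathcal T}(E_i-h_i),\qquad Z_{ij}=\frac{Z_i}{\sqrt{h_i}}+\frac{Z_j}{\sqrt{h_j}},\qquad y_{ij}=y-\hat tZ_{ij},$$
$$T_{ij}=\|a_i-y_{ij}\|^2-\|a_j-y_{ij}\|^2-\epsilon\|a_i-a_j\|^2.$$
Return the $a_i$, $i\in\mathcal T$, that minimizes $\max_{j\in\mathcal T}T_{ij}$. If $\mathcal T$ is empty or $\hat t=\infty$, return $y$.

- **Rule 3.** Return $y-(1-c(E'))\sqrt{mE}\,u$.

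Rule 3 plays the scalar game. Rule 1 handles cases in which the input is already good enough. Rule 2 handles cases in which the target risk is far below the noise energy.

**Proposition 1.** Let Assumption 1 and (3) hold. For $x\in K$ and $t\in[t_-,t_+]$, with probability at least $1-n^{-7}$,

$$\|\tilde x-x\|^2\le B(t):=(1+C\epsilon)\,\Gamma\,m\,r((1+6\epsilon)t)+C\epsilon^{-10}t\log n.$$

*Proof.* Call $s\in\mathcal G$ *admissible* if $s\ge(1+\delta)t$. By Lemma 2 in Appendix A, the following hold with probability at least $1-n^{-7}$.

**(a)** $\|\xi\|\le(1+\eta)\sqrt m$, and the same bound holds for every $Z_i$.

**(b)** Every probe has $E_i\ge(1-2\eta)(t+h_i)$. If $E_i<\infty$, then $\langle u_i,\xi\rangle\ge\sqrt{mt/E_i}-\lambda$.

**(c)** For each admissible $s$, some probe with $s_i=s$ and $0\le t+h_i-s\le s/n$ satisfies
$$\|a_i-x\|^2\le mr(s)+3s,\qquad s/E_i\ge1-\rho(s)-9\eta.$$

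**(d)** For all $i,j$,
$$|\langle a_i-a_j,\xi-\sqrt tZ_{ij}\rangle|\le\lambda\|a_i-a_j\|\sqrt{1+t/h_i+t/h_j}.$$

The rest of the proof is deterministic. Let $\bar t\le(1+3\delta)t$ be the smallest admissible level.

By (b) and $h_i\ge\delta t_-/2$, we have $E\ge t_-$ and $E\ge(1-2\eta)t$. For finite $E$, this gives

$$(1-2\delta)E\le E'\le E,\qquad E'\ge(1-3\delta)t. \tag{5}$$

If $s$ is admissible and $s\ge\epsilon^2E$, then (c) gives

$$\frac s{s+P(s)}=1-\rho(s)\le\frac sE+9\eta\le(1+\delta)\frac sE.$$

Since also $s\ge t_-$, we conclude that

$$s+P(s)\ge E'\quad\text{for all admissible }s\ge\epsilon^2E. \tag{6}$$

*The case $t<\epsilon^2E$.* Here Rule 1 applies. Indeed, if $\epsilon^2E\le t_+$, the first grid point at or above $(1+\delta)\epsilon^2E$ is admissible, is at most $2\epsilon^2E$, and satisfies (6). Moreover, (c) at $\bar t$ gives $\rho(\bar t)\ge1-3\epsilon^2$. By (a), $\|y-x\|^2\le(1+C\epsilon)mr(\bar t)$, as required.

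From now on $t\ge\epsilon^2E$. By (5) and (6), the level $t'=\min(\bar t,E')$ is feasible for $E'$, and $|t'-t|\le3\delta t$. We consider the three rules in turn.

*Rule 1.* Since $\epsilon^2E\le t_+$, some $s\le2\epsilon^2E\le3\epsilon^2E'$ is feasible for $E'$. Applying (2) to $t'$ gives $t\le(1+C\epsilon)\Gamma r(\bar t)$. The claim follows from (a).

*Rule 2.* By (5), $\bar t\le(1+4\epsilon)E'$. Thus (6) gives $E'\le\bar t+\epsilon^3E'$, and so $|E/t-1|\le2\epsilon^3$.

Let $s$ be the first grid point at or above $(1+2\epsilon)t$. Then $E'\le s\le(1+3\epsilon)t\le(1+4\epsilon)E'$, which gives $\rho(s)\le\epsilon^3$. The probe supplied by (c) at $s$ has $h_i\in[2\epsilon t,4\epsilon t]$, so it belongs to $\mathcal T$. It satisfies

$$E_i-h_i\le\frac s{1-\rho(s)-9\eta}-s+t\le t+C(\rho(s)+\eta)t.$$

By (b), every probe in $\mathcal T$ has $E_i-h_i\ge(1-5\eta)t$. Therefore $|\hat t-t|\le C(\rho(s)+\eta)t$.

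Write $y_{ij}-x=\sqrt t(\xi-\sqrt tZ_{ij})+(t-\hat t)Z_{ij}$. From (a), (d) and $\lambda^2\le m\eta^2$, we get for $i,j\in\mathcal T$

$$|\langle a_i-a_j,y_{ij}-x\rangle|\le\omega\|a_i-a_j\|,\qquad \omega^2=C\epsilon^{-1}mt\big(\rho(s)^2+\eta^2\big).$$

Put $L_i=\|a_i-x\|^2$. Expanding the squares in $T_{ij}$ yields

$$L_i-L_j-2\epsilon\|a_i-a_j\|^2-\omega^2/\epsilon\ \le\ T_{ij}\ \le\ L_i-L_j+\omega^2/\epsilon.$$

Let $o$ minimize $L_i$ over $\mathcal T$, and let $k$ be the selected probe. Then $T_{ko}\le\max_jT_{oj}\le\omega^2/\epsilon$ and $\|a_k-a_o\|^2\le4L_k$. Hence

$$(1-8\epsilon)L_k\le L_o+2\omega^2/\epsilon\le mr(s)+3s+C\epsilon\,mr(s)+C\epsilon^{-10}t\log n.$$

*Rule 3.* Put $c=c(E')$ and $\gamma=1-c$. By (a), (b) and $E\le t/\epsilon^2$,

$$\frac{\|\tilde x-x\|^2}m\le(1-2\gamma)t+\gamma^2E+3\eta t+2\eta\sqrt{tE}\le\ell(c;t,E)+\delta t.$$

By (1), $\ell(c;t',E')\le\Gamma r(t')\le2t'$, and thus $\gamma^2E'\le3t'$. Replacing $(t,E)$ by $(t',E')$ therefore changes $\ell$ by at most $C\delta t$. We obtain

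$$\|\tilde x-x\|^2\le m\big(\Gamma r(\bar t)+C\delta t\big).$$

It remains to absorb the last term. If $E'>(1+\epsilon)\bar t$, then (6) gives $P(\bar t)\ge\epsilon t$. Otherwise $(1+4\epsilon)E'\le(1+6\epsilon)t$, and since Rule 2 did not apply, $P((1+6\epsilon)t)\ge\epsilon^3t/2$. In both cases $r((1+6\epsilon)t)\ge\epsilon^3t/4$. Hence $\delta t\le4\epsilon\,r((1+6\epsilon)t)$. ∎

### D. Estimation error at all noise levels

We now remove the window. The distance from $y$ to $K$ either locates $t$ within a polynomial factor, or it is so small that returning $y$ is good enough.

**Theorem 2.** Let Assumption 1 hold and let $\epsilon\in(0,1)$. There is an encoder $F:\mathbb R^n\to\mathbb R^d$ such that, for all $x\in K$ and $t\in\mathcal I$,

$$\mathbb E|F(y)-Wx|^2\le(1+\epsilon)\,\Gamma(P)\,m\,r((1+\epsilon)t)+C\epsilon^{-20}\,t\log n.$$

*Proof.* It suffices to prove the bound for small $\epsilon$, with both factors $1+\epsilon$ replaced by $1+C\epsilon$. If (3) fails, take $F(y)=Wy$.

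Otherwise fix any $\tau\in[0,1)$, and put

$$\Delta=\max\Big\{\inf_{x'\in K}|y-x'|^2,\ t_0\Big\}.$$

If $\Delta=0$, set $\hat x=y$. If $\Delta>0$, let $\Delta'$ be the largest number $2^{j+\tau}$, $j\in\mathbb Z$, not exceeding $\Delta$. Compute $\tilde x$ on the window

$$t_-=\max\{\Delta'/(2n),t_0\},\qquad t_+=2n^2\Delta', \tag{7}$$

and clip it:

$$\hat x=y+\min\Big\{1,\frac{n\sqrt\Delta}{\|\tilde x-y\|}\Big\}(\tilde x-y). \tag{8}$$

Define $F(y)=\mathbb E[W\hat x\mid y]$.

Fix $x$ and $t$, and imagine running the estimator on every window of the form (7). At most $\log_2(4n^3)+1$ of these deterministic windows contain $t$. Call $(x,t)$ *dense* if $\mathbb P(\Delta<\epsilon^2t)>n^{-7}$. With probability at least $1-n^{-6}$, all of the following hold:

- the bound of Proposition 1, on every window containing $t$;
- $|\xi|^2\le2n$ and $\|\xi\|^2\le(1+\epsilon)m$;
- $\Delta\ge\epsilon^2t$, unless $(x,t)$ is dense.

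Work on this event. Then $\Delta\le2nt$, so the selected window contains $t$ whenever $\Delta\ge t/n^2$.

If $\Delta\ge\epsilon^2t$, then $\|y-x\|^2\le2nt\le n^2\Delta$. Thus (8) projects $W\tilde x$ onto a ball containing $Wx$, and $\|\hat x-x\|^2\le B(t)$.

If $\Delta<\epsilon^2t$, the pair is dense. Lemma 3 in Appendix A then gives $\|y-x\|^2\le B(t)$, after enlarging $C$. When $\Delta\ge t/n^2$, the point $\hat x$ is a convex combination of $y$ and $\tilde x$, and both obey this bound. When $\Delta<t/n^2$, we have $\|\hat x-y\|\le\sqrt t$, so $\|\hat x-x\|^2\le(1+\epsilon)B(t)+2t/\epsilon$.

Finally, $\Delta\le t\max(1,|\xi|^2)$ always holds, so (8) gives $\mathbb E\|\hat x-x\|^4\le Cn^6t^2$. By Cauchy–Schwarz, the complementary event contributes at most $Ct$ to the risk. ∎

Our main result follows.

**Theorem 3.** Let $K$ be a cone, and let $D$ be any measurable map with

$$\sup_{x\in K}\mathbb E\|D(x+\xi)-x\|^2\le M.$$

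For every $\epsilon\in(0,1)$, there is an encoder satisfying $F(\alpha y)=\alpha F(y)$ for all $\alpha>0$ and

$$\sup_{x\in K,\ \sigma>0}\ \sigma^{-2}\,\mathbb E|F(x+\sigma\xi)-Wx|^2\le(1+\epsilon)M+C\epsilon^{-20}\log n.$$

In particular, the pivotal minimax risk is $(1+o(1))R_K(1)\sigma^2$ along any sequence of cones and transforms with $R_K(1)/\log n\to\infty$.

*Proof.* If $M\ge m$ or (3) fails, take $F(y)=Wy$. Otherwise, Assumption 1 holds on $(0,\infty)$ with $D_s(v)=\sqrt sD(v/\sqrt s)$ and $\rho\equiv M/m$. Theorem 1 gives $\Gamma=1$ with $c\equiv M/m$. The construction in Theorem 2 then gives the risk bound for every $\tau$, after adjusting $\epsilon$.

To obtain equivariance, draw $\tau$ uniformly from $[0,1)$ and average over it as well. The law of $\Delta'/\Delta$ then does not depend on $y$. Fix this ratio and the vectors $Z_i$, and multiply $y$ by $\alpha$. The quantities $\Delta,t_\pm,s_i,h_i,E_i,E',\hat t$ are multiplied by $\alpha^2$. The vectors $U_i,a_i,y_{ij}$ are multiplied by $\alpha$, and each $u_i$ is unchanged. So the same rule and the same probe are selected, and $\hat x$ is multiplied by $\alpha$.

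For the last claim, take $M=R_K(1)+1$ and let $\epsilon\to0$ slowly. No encoder can have normalized worst-case risk below $R_K(1)$. ∎

Combining Lemma 1 with Theorems 1 and 2 gives a second regime without first-order loss.

**Corollary 1.** Let $K$ be any class with $R_K(t)\le\rho_\star mt$ for all $t\in\mathcal I$. For each $\epsilon\in(0,1)$, one encoder has risk at most $(1+\epsilon)R_K((1+\epsilon)t)+C\epsilon^{-20}t\log n$ for all $t\in\mathcal I$.

*Remark 1.* If $K$ is star-shaped, and in particular if it is convex, rescaling gives $R_K((1+\epsilon)t)\le(1+\epsilon)R_K(t)$. The shift in the noise level can then be dropped.

### E. Lower bounds

We first show that the factor $\Gamma$ cannot be improved. We use two classical facts. Draw a codebook of $\lceil e^{n\mathsf R}\rceil$ independent $\mathcal N(0,pI)$ vectors, and let $X$ be uniform on it. Fix $p,w,\mathsf R>0$ and let $n\to\infty$.

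- **Coding [20].** If $\mathsf R<\frac12\log(1+p/w)$, then $X$ can be decoded from $X+\sqrt w\xi$ with error probability tending to zero, on average over the codebook.
- **Soft covering [21], [22].** If $\mathsf R>\frac12\log(1+p/w)$, then the total variation distance between the law of $X+\sqrt w\xi$ and $\mathcal N(0,(p+w)I)$ tends to zero, on average over the codebook.

**Theorem 4.** Let $W=I$ and $t_0>0$. Let $P$ be a continuous, finite, positive profile, and let $\Gamma'<\Gamma(P)$. There are levels $v_1,v_2\in\mathcal I$ and, for all large $n$, a finite set $K\subset\mathbb R^n$ such that $R_K(t)\le nr(t)$ on $\mathcal I$, while every estimator $f$ satisfies

$$\max_{j=1,2}\ \max_{x\in K}\ \frac{\mathbb E|f(x+\sqrt{v_j}\xi)-x|^2}{n\,r(v_j)}\ge\Gamma'.$$

*Proof.* There is an energy $E$ for which no $c$ satisfies (1) with $\Gamma'$. If $\Gamma'<1$, any $E=t+P(t)$ has this property.

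For each feasible $t$, the values of $c$ satisfying (1) form a compact interval, possibly empty. By Helly's theorem on the line, two feasible levels $t_1\le t_2$ already exclude every $c\in[0,1]$. For small $\alpha>0$, set

$$p_j=(1-\alpha)(E-t_j),\qquad \tilde E=E+\alpha,\qquad v_j=\tilde E-p_j>t_j.$$

Clipping $c$ to $[0,1]$ only decreases $\ell$. By continuity, we can therefore fix $\alpha$ so that

$$\min_{c\in\mathbb R}\max_j\ \ell(c;v_j,\tilde E)/r(v_j)>\Gamma'. \tag{9}$$

*The class.* Choose $w_j\in(t_j,v_j)$. If $p_j=0$, let $K_j=\{0\}$. Otherwise take a codebook of power $p_j$ whose rate lies strictly between $\frac12\log(1+p_j/w_j)$ and $\frac12\log(1+p_j/t_j)$. By Markov's inequality, we can fix a codebook and delete a vanishing fraction of it so that the remaining set $K_j$ has three properties:

- every word has $|x|^2/n=p_j+o(1)$;
- the maximal decoding error at level $t_j$ is $o(1)$;
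- soft covering holds at level $w_j$.

Put $K=K_1\cup K_2$, using a single codebook if $t_1=t_2$.

*Known noise.* For large $n$, the set $K$ lies in the ball $|x|^2\le nP(t_1)$. For $t\ge t_1$, the estimator $\rho(t)y$ therefore has risk at most $nr(t)$. For $t<t_1$, add noise up to level $t_1$, identify $j$ from the norm of the result, add noise up to level $t_j$, and decode. The risk is $o(n)$, which is eventually below $nr(t_0)\le nr(t)$.

*Unknown noise.* By projection, assume $|f|^2\le nP(t_1)$. Let $X$ be uniform on $K_j$, and put $Y'=X+\sqrt{w_j}\xi'$ and $Y=Y'+\sqrt{v_j-w_j}\xi''$ with independent standard noises. Then

$$\mathbb E[Y-Y'\mid X,Y]=\frac{v_j-w_j}{v_j}(Y-X).$$

By soft covering, $(Y',Y)$ is within $o(1)$ in total variation of a Gaussian pair $(G',G)$ with

$$G\sim\mathcal N(0,\tilde EI),\qquad \mathbb E[G-G'\mid G]=\frac{v_j-w_j}{\tilde E}G.$$

After division by $n$, the quantities $|f(Y)|^2$, $\langle f(Y),Y\rangle$ and $\langle f(Y),Y-Y'\rangle$ have bounded second moments under both laws. Their means under the two laws thus differ by $o(n)$.

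Put $c=\mathbb E\langle f(G),G\rangle/(n\tilde E)$, which does not depend on $j$. The two conditional expectations give $\mathbb E\langle f(Y),Y-X\rangle=cnv_j+o(n)$. Hence $\mathbb E\langle f(Y),X\rangle=cnp_j+o(n)$. By Cauchy–Schwarz, $\mathbb E|f(Y)|^2\ge c^2n\tilde E-o(n)$. Therefore

$$\tfrac1n\mathbb E|f(Y)-X|^2\ge c^2\tilde E-2cp_j+p_j-o(1)=\ell(c;v_j,\tilde E)-o(1),$$

uniformly in $f$. Now apply (9). ∎

*Remark 2.* When $P\equiv p$, the set $K$ lies in the ball $|x|^2\le np$, whose noise-aware risk is at most $nr(t)$. So this ball itself incurs the factor $\Psi(p/(t_0+p))$, and $\rho_\star$ cannot be increased in Corollary 1.

*Remark 3.* Theorem 3 covers cones on which the noise level cannot be estimated. Take the rays through $\lceil e^{n\mathsf R}\rceil$ Gaussian vectors, together with the origin. Least squares has risk $O(n\mathsf R)\sigma^2$, so denoising is effective for small fixed $\mathsf R$. Yet by soft covering, for any $t\in(e^{-2\mathsf R},1)$, a random word of power $1-t$ at level $t$ is asymptotically indistinguishable from $x=0$ at level $1$.

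We now show that the additive term is needed.

**Theorem 5.** For all large $n$, there are a cone $K$ and an invertible $W$ of spectral norm one such that $R_K(1)\le15$, while every encoder satisfies

$$\sup_{x\in K,\ 1\le t\le2}t^{-1}\,\mathbb E|F(y)-Wx|^2\ge C^{-1}\log n.$$

*Proof.* Let $k=\lfloor\frac1{20}\log_2n\rfloor$ and $\nu=n-k-1$. Write $x=(x_A,x_0,x_B)\in\mathbb R^\nu\times\mathbb R\times\mathbb R^k$. Let $W$ be diagonal, with weight $1$ on $x_B$ and $n^{-1/2}$ elsewhere.

List the points of $\{\pm1\}^k$ as $b_1,\dots,b_{2^k}$, and put $q_j=\sqrt\nu-2j\sqrt k\,\nu^{1/4}$. Let $\Phi:[0,\infty)\to[-1,1]^k$ interpolate the values $\Phi(q_j)=b_j$ linearly and be constant beyond the extreme knots. Then $\Phi$ is $\nu^{-1/4}$-Lipschitz. Define

$$\Lambda(q,x_0)=\frac{x_0}\nu\,\Phi\Big(\frac{\nu q}{x_0}\Big),\qquad K=\{x:\ x_0>0,\ x_B=\Lambda(|x_A|,x_0)\},$$

and set $\Lambda=0$ for $x_0\le0$. The set $K$ is a cone. The map $\Lambda$ is $\nu^{-1/4}$-Lipschitz in $q$. Its Lipschitz constant in $x_0$ is at most $(\sqrt k+\nu^{1/4})/\nu\le1$.

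*Known noise.* At $t=1$, put $q=|x_A|$ and $\hat q=(|y_A|^2-\nu)_+^{1/2}$. The variable $e=|y_A|^2-\nu-q^2$ has second moment $4q^2+2\nu$, and $(\hat q-q)^2\le\min\{|e|,e^2/q^2\}$. Splitting at $q^2=\sqrt\nu$ gives $\mathbb E(\hat q-q)^2\le6\sqrt\nu$. So $\Lambda(\hat q,y_0)$ estimates $x_B$ with risk at most $14$. Keeping the other coordinates of $y$ adds at most $1$.

*Unknown noise.* Draw $j$ uniformly, and take

$$x_0=\nu,\qquad x_A\sim\mathcal N\big(0,(q_j^2/\nu)I\big),\qquad t=2-q_j^2/\nu\in[1,1+\nu^{-1/8}].$$

Then $y_A\sim\mathcal N(0,2I)$ is independent of $j$, and $\mathbb E|x_B-b_j|^2\le C\nu^{-1/2}$. Given $(j,x_A,y_A)$, the law of $(y_0,y_B)$ is within total variation $C(|x_B-b_j|+\sqrt k\,\nu^{-1/8})$ of $\mathcal N((\nu,b_j),I)$.

Up to $o(1)$ in total variation, we therefore observe $k$ independent random signs in unit noise, together with irrelevant data. That problem has Bayes risk $c_0k$ for an absolute constant $c_0>0$. We may clip the estimate of $x_B$ to $[-1,1]^k$, which bounds the loss by $4k$. Its risk is thus at least $(c_0-o(1))k$. ∎

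## IV. Computational algorithm

On a cone, the construction is a wrapper around one pre-trained denoiser.

> **Algorithm 1: Pivotal wrapper**
>
> **Input:** $y$, the transform $W$, and a denoiser $D$ with risk at most $M<m$ at unit noise.
>
> **Parameters:** a small accuracy $\epsilon$, which determines $\delta$, $N$ and $\lambda$.
>
> **Output:** the estimated code $\hat z$.
>
> **Process:**
> 1. Compute $\Delta=\operatorname{dist}(y,K)^2$. If $\Delta=0$ or (3) fails, return $Wy$.
> 2. Draw $\tau$ uniformly from $[0,1)$ and form the window (7).
> 3. Compute the probes (4) with $D_s(v)=\sqrt sD(v/\sqrt s)$.
> 4. Apply Rules 1–3 with $P(t)=tM/(m-M)$ and $c=M/m$.
> 5. Clip as in (8) and return $W\hat x$.

One run satisfies the risk bound of Theorem 3, after adjusting $\epsilon$ by a constant factor. Averaging is needed only to make the map deterministic and exactly equivariant.

A run uses $n^{O(\epsilon^{-4})}$ evaluations of $D$ and $W$, and one distance computation. It needs neither gradients nor continuity of $D$. If a window of ratio at most $4n^3$ is known in advance, Proposition 1 applies directly and no access to $K$ is needed. The cost is polynomial for fixed $\epsilon$. The exponents have not been optimized, and we make no claim of practical efficiency.

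## V. Conclusion

On any scale-invariant model, a denoiser for one noise level yields a pivotal encoder with the same first-order worst-case risk at all levels. The additive cost is of order $\sigma^2\log n$, and it is unavoidable in general. Beyond cones, the worst-case price over all classes with a given risk curve is exactly $\Gamma(P)$, although an individual class may pay less.

Several questions remain open. The example in Theorem 5 uses an ill-conditioned transform, and we do not know whether the logarithm is needed when $W=I$. The sharp second-order term is also unknown. Finally, it would be useful to find conditions on a trained network under which a few probes suffice.

## Appendix A: Lemmas

We use three standard facts.

First, a $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and each of its tails at distance $w$ from the mean has probability at most $e^{-w^2/2}$. In particular, $\mathbb E\|v+\xi\|\ge\sqrt m-1$ for every $v$.

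Second, Cauchy–Schwarz gives, for every Borel set $A$,

$$\mathbb P(v'+\sqrt hZ\in A)^2\le e^{|v-v'|^2/h}\,\mathbb P(v+\sqrt hZ\in A). \tag{10}$$

Third, for $x\in K$ let $A_s(x)=\{v:\|D_s(v)-x\|^2\le mr(s)+3s\}$. Assumption 1, Markov's inequality and $mr(s)\le ns$ give

$$\mathbb P\big(x+\sqrt sZ\in A_s(x)\big)\ge\frac2{n+3}. \tag{11}$$

**Lemma 2.** For suitable $C_1,C_2$, properties (a)–(d) in the proof of Proposition 1 hold with probability at least $1-n^{-7}$.

*Proof.* By (3), $|\mathcal G|\le n$, so there are at most $n^2N$ probes.

*An accurate probe exists.* Fix an admissible $s$, and let $h$ be the least multiple of $s/n$ with $h\ge s-t$. Then $h\in[\delta s/2,s]$, $h\ge\delta t$, and $s\le t+h\le(1+1/n)s$. The density of $\mathcal N(x,sI)$ is thus at most $\sqrt e$ times that of $\mathcal N(x,(t+h)I)$.

Let $\pi(v)=\mathbb P(v+\sqrt hZ\in A_s(x))$. By (11), $\mathbb E\pi(y)\ge1/n$. So $y$ lies in the set $\{\pi\ge1/(2n)\}$ with probability at least $1/(2n)$. Apply Gaussian concentration to the distance from this set. With probability at least $1-n^{-10}$, the point $y$ is within $\sqrt{Ct\log n}$ of it, and then (10) gives $\pi(y)\ge n^{-C/\delta}$.

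For such $y$ and large $C_1$, all $N$ probes with parameters $(s,h)$ miss $A_s(x)$ with conditional probability at most $e^{-n}$. A union bound over $s$ proves the first inequality of (c), with failure probability at most $n^{-8}$.

*Concentration.* For a probe $i$, write $h=h_i$ and define

$$G_i=\frac{U_i-x}{\sqrt{t+h}},\qquad V_i=\frac{\sqrt tZ_i-\sqrt h\,\xi}{\sqrt{t+h}}.$$

These are independent standard Gaussian vectors. Since $u_i$ is a function of $U_i$, the variable $\langle u_i,V_i\rangle$ is conditionally centered Gaussian with variance at most one. Similarly, for $i\ne j$, the vector $\xi-\sqrt tZ_{ij}$ is independent of $(U_i,U_j)$ and has covariance $(1+t/h_i+t/h_j)I$.

For large $C_2$, a union bound over probes and pairs gives the following with probability at least $1-n^{-8}$:

- property (d) holds;
- $|\langle u_i,V_i\rangle|\le\lambda$ for all $i$;
- $\|\xi\|$, $\|Z_i\|$ and $\|G_i\|$ are all within $\lambda\le\eta\sqrt m$ of $\sqrt m$.

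The last item includes (a).

*Property (b).* Let $\mu_i=\langle u_i,U_i-x\rangle/(t+h)$. Expressing $Z_i$ and $\xi$ in terms of $G_i$ and $V_i$ gives

$$|\langle u_i,Z_i\rangle-\sqrt h\,\mu_i|\le\lambda,\qquad |\langle u_i,\xi\rangle-\sqrt t\,\mu_i|\le\lambda. \tag{12}$$

If $S_i>0$, the first inequality yields $S_i\le\mu_i\le(1+\eta)\sqrt{m/(t+h)}$. Together with the second inequality, this proves (b).

*Property (c).* Take the accurate probe at level $s$. We may assume that $\beta^2:=1-\rho(s)-3\eta>0$, since otherwise the claim is trivial. As $3/n\le3/m\le\eta$,

$$Q:=\|U_i-x\|^2-\|a_i-x\|^2\ge m(t+h)\beta^2.$$

With $w=\|U_i-a_i\|$, we have $\langle u_i,U_i-x\rangle=(Q+w^2)/(2w)\ge\sqrt Q$. By (12), $S_i\ge\beta\sqrt{m/(t+h)}-2\lambda/\sqrt h$. Consequently,

$$\sqrt{s/E_i}\ge\beta-\frac1{2n}-2\sqrt2\,\eta\ge\beta-3\eta.$$

This gives $s/E_i\ge\beta^2-6\eta=1-\rho(s)-9\eta$. ∎

**Lemma 3.** Let Assumption 1 and (3) hold. If $\mathbb P(\Delta<\epsilon^2t)>n^{-7}$, then $t\le(1+C\epsilon)\Gamma r(t)$.

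*Proof.* Let $s=\epsilon^2t$. Since $\Delta\ge t_0$, the hypothesis implies $s\in\mathcal I$. Put $U=y+\sqrt sZ$.

Whenever $\Delta<s$, some $x'\in K$ has $|y-x'|^2\le s$. By (10) and (11), $U\in A_s(x')$ then has conditional probability at least $n^{-2}$. Hence, with probability exceeding $n^{-9}$,

$$\|D_s(U)-y\|\le\sqrt{mr(s)}+3\sqrt s.$$

On the other hand, given $U$, the vector $y$ is Gaussian with covariance $vI$, where $v=s/(1+\epsilon^2)$. By concentration, with probability at least $1-n^{-9}$,

$$\|D_s(U)-y\|\ge\sqrt v\,\big(\sqrt m-C\sqrt{\log n}\big).$$

The two events intersect. Comparing the bounds and using (3) gives

$$1-\rho(s)\le\frac{\epsilon^2}{1+\epsilon^2}+C\epsilon^{10}\le\epsilon^2.$$

Equivalently, $s+P(s)\ge t$. So both $s$ and $t$ are feasible for the energy $E=t$, and (2) applies. ∎

## Appendix B: Extension to synthesis and multilayer models

For any dictionary $A$, the set $K=\{Az:\|z\|_0\le k\}$ is a cone. Theorem 3 with $W=I$ therefore shows that the minimax prediction risks with known and unknown variance agree to first order, whenever they are much larger than $\sigma^2\log n$. No coherence or restricted eigenvalue condition is needed, and $k$ may be proportional to $n$.

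If $A$ has full column rank, take $W$ proportional to the pseudoinverse $A^+$. The theorem then bounds the error in $z$, with additive term $C\epsilon^{-20}\sigma^2\log n/s_{\min}(A)^2$. This covers every injective linear inverse problem whose unknown lies in a cone.

The multilayer sparse model of [23] sets $x=A_1z_1$ and $z_{l-1}=A_lz_l$, with a global or local sparsity constraint on each $z_l$. It also defines a cone, as does the range of any bias-free ReLU decoder. Theorem 3 applies to these models with constants that do not depend on the depth or the weights.
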